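# On the Price of Consensus in Privacy-Preserving and Byzantine-Robust Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized stochastic gradient descent (SGD) with Gaussian privacy noise and robust aggregation, small disagreement among the local models is usually treated as a step toward small learning error. We show that the two goals conflict. Let $\Delta$ be the error of private SGD without attackers. Consider any network and any aggregation rule whose weights depend only on distances between messages and which is accurate in the absence of attacks. In high dimension, $q$ Byzantine agents can force the product of the learning error and the disagreement to be at least of order $q\Delta^2$. They only rotate their own privacy noise, and the distances between messages keep exactly their attack-free law. Two consequences follow. Contractive rules with balanced weights have an error floor proportional to their spectral gap, and no distance-based rule keeps the error of the local models below order $\sqrt q\,\Delta$. A slowly mixing rule attains all three bounds on well-connected dense networks.

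## I. Introduction

Decentralized learning replaces a server by exchanges between neighboring agents. These exchanges can leak data, and they can be corrupted by Byzantine agents. A natural design meets the first threat with Gaussian noise and the second with a robust aggregation rule.

Ye, Zhu and Ling [1] analyze this design. They bound the disagreement of the local models, and then use that bound to control the learning error of the average model. The result contains a non-vanishing term proportional to the noise variance, which they interpret as a tradeoff between privacy and robustness. Their theorems are upper bounds, so they leave open whether a better rule removes the term.

In that analysis, as in [2], agreement only helps accuracy. We ask whether this is really so: *can an aggregation rule make the disagreement and the learning error small at the same time?*

For a broad class of rules it cannot. An agent stores no vector other than its model, so the differences between models are the network's only record of who has pushed in which direction. Consensus erases that record.

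### A. Our Contributions

There are $N$ agents, at most $q$ of them Byzantine. The model dimension is $D$ and the noise level is $C$.

**C1)** We construct an attack that no test on the distances between messages can detect. It gives a lower bound of order $q\Delta^2$ on the product of learning error and disagreement (Theorem 1). The graph is arbitrary, and the rule may be nonlinear, time-varying and dependent on all past distances.

**C2)** For distance-based rules under the contraction conditions of [1], we prove that the noise floor is real, and that it is absent without attackers. With a doubly stochastic virtual mixing matrix of spectral gap $\lambda$, it is at least of order $\lambda qDC^2/N^2$ (Theorem 2).

**C3)** We give a rule that matches both bounds on well-connected dense graphs (Theorem 3). On such graphs, the best error that the local models can sustain is of order $\sqrt q\,\Delta$ (Corollaries 1 and 2).

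### B. Related Works

**Privacy with robustness.** The difficulty of combining the two was raised in [6]. For learning with a server, [7] gives a lower bound valid for all algorithms and nearly attains it with momentum and spectral aggregation. There, the joint cost is dominated by the cost of privacy alone once $D\ge q$. Our factor $\sqrt q$ therefore separates the framework of [1] from that setting. The effect on generalization is studied in [8].

**Error floors.** The work [9] proves a floor for permutation-invariant server algorithms, using a worst-case noise distribution. The noise floor in [10] is proved for a specially constructed aggregation rule. The decentralized lower bounds in [11] come from data heterogeneity, and those in [5] concern the breakdown point. Our bounds use Gaussian noise and identical data, and they hold for every rule in the class.

**Attacks and defenses.** The attacks in [13], [14] keep malicious messages within the spread of the honest ones. Transforming Gaussian innovations without changing their law is a known attack on linear state estimation [15], and is the closest precedent for our construction. Our rule uses the resilience criterion of [16]. Its slow mixing plays the role of momentum in [7], [9], and resembles the step-size-proportional coupling in [12]. Defenses based on statistical identification of attackers are studied in [21].

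### C. Paper Organization

Sections II and III give the problem and the algorithm. Section IV states the lower bounds, Section V the matching rule, and Section VI the resulting tradeoff. Section VII concludes. The theorems are proved in the supplementary material.

## II. Problem Statement

The agents are the vertices of an undirected graph. An unknown set $\mathcal B$ of at most $q$ agents is Byzantine, where $1\le q\le N/2$. The remaining agents form $\mathcal R$. Byzantine agents collude, see all messages including the current ones, and send arbitrary vectors. The goal is to find

$$
x^*=\arg\min_{x\in\mathbb R^D} f(x),\qquad f=\frac1{|\mathcal R|}\sum_{n\in\mathcal R}f_n .
$$

**Assumption 1** (Local costs). Each $f_n$ is the sum of $\frac\mu2\|x\|^2$ and the average of a convex, differentiable, $\tau$-Lipschitz loss over $S$ samples. Each $f_n$ is $L$-smooth. Stochastic gradients are sampled independently, are unbiased, and have variance at most $\varsigma^2$. For all $x$,

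$$
\frac1{|\mathcal R|}\sum_{n\in\mathcal R}\|\nabla f_n(x)-\nabla f(x)\|^2\le\zeta^2 .
$$

**Remark 1.** A strongly convex function cannot have a bounded gradient on $\mathbb R^D$. We therefore bound only the data-dependent part of the gradient. This suffices for privacy, and clipping that part at $\tau$ has no effect.

Let $x_n^k$ be the local models and $\bar x^k$ their average over $\mathcal R$. The *learning error* is $\mathbb E\|\bar x^k-x^*\|^2$. As in [1], the *disagreement* is

$$
H^k=\frac1{|\mathcal R|}\sum_{n\in\mathcal R}\|x_n^k-\bar x^k\|^2 .
$$

The *local error* $\frac1{|\mathcal R|}\sum_{n\in\mathcal R}\mathbb E\|x_n^k-x^*\|^2$ is the learning error plus $\mathbb EH^k$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which we do not optimize. For matrices, $\|\cdot\|$ is the spectral norm.

## III. Private Decentralized SGD with Distance-Based Rules

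We use the algorithm and step sizes of [1], numbering the iterations from $k_0\ge16$. Set $\alpha_k=8/(\mu k)$ and $\sigma_k=C\alpha_k$ with $C>0$.

> **Algorithm 1.** All agents start from a common $x^{k_0}$. At iteration $k$, each $n\in\mathcal R$ does the following.
> 1. Compute $\tilde x_n^k=x_n^k-\alpha_k\nabla f_n(x_n^k;\xi_n^k)+e_n^k$, where $\xi_n^k$ is a mini-batch and $e_n^k\sim N(0,\sigma_k^2I)$.
> 2. Send $\tilde x_n^k$ to its neighbors.
> 3. Aggregate $\tilde x_n^k$ and the received messages into $x_n^{k+1}$.

Our benchmark at horizon $K$ is

$$
\Delta=\frac{DC^2}{\mu^2NK},
$$

the order of the error that the noise causes under exact averaging with no attackers.

Write $X^k$ and $\tilde X^k$ for the matrices whose rows are the models and the messages.

**Definition 1** (Distance-based rule). A rule is *distance-based* if, whenever each agent sends one message to all its neighbors, the prescribed updates of the $N$ agents are

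$$
X^{k+1}=W^k\tilde X^k,\qquad W^k\mathbf 1=\mathbf 1,
$$

where $W^k$ is a measurable function of the distances $\|\tilde x_m^j-\tilde x_n^j\|$, over all $m,n$ and $j\le k$. The function may depend on $k$, $K$, $q$, $C$ and the graph, but not on $\mathcal B$.

The class contains iterative outlier scissor [2] and self-centered clipping [3], provided their parameters are set without knowing $\mathcal B$. It also contains Krum, the geometric median, spectral filters, and reputation schemes that accumulate such distances. Negative weights are allowed.

Every deterministic memoryless rule that commutes with Euclidean isometries is distance-based. Reflection across the affine hull of the inputs shows that the output lies in that hull, and congruent inputs give the same minimum-norm affine coefficients.

The *attack-free run* is the run in which all $N$ agents follow the algorithm.

**Definition 2** (Invisible attack). An attack is *invisible* if each attacker sends one message per iteration to all its neighbors, and the whole array $(\|\tilde x_m^k-\tilde x_n^k\|)_{m,n,k}$ has the same law as in the attack-free run.

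## IV. Lower Bounds on the Learning Error

All lower bounds use the *test instance*: every agent has the cost $\frac\mu2\|x\|^2$, uses exact gradients, and starts at $x^*=0$. Throughout this section, $K\ge4k_0$ is even.

### A. Learning Error versus Disagreement

For the attack-free run, define

$$
\mathcal H=\max_{K/2\le k\le K}\mathbb EH^k+D\sigma_{K/2}^2 .
$$

The second term is the noise of a single message, and equals $256N\Delta/K$.

**Theorem 1** (Product bound). *There is an absolute constant $c_0$ with the following property. Let $\kappa\ge1$ and $D\ge c_0(N+\ln\kappa)$. Take any graph and any distance-based rule whose attack-free learning error at iteration $K$ is at most $\kappa q\Delta$. Then some set of $q$ agents has an invisible attack for which*

$$
\mathbb E\|\bar x^K-x^*\|^2\gtrsim\frac{q\Delta^2}{\kappa\,\mathcal H}. \tag{1}
$$

Even with $\kappa=1$, the hypothesis lets the rule be $q$ times less accurate than the benchmark. The next consequence needs no accuracy hypothesis.

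**Corollary 1** (Local error). *Let $D\ge c_0N$ and $K\ge N$. For a distance-based rule on any graph, let $\mathcal L$ be the supremum of the local error over $K/2\le k\le K$ and over all attacks by at most $q$ agents. Then $\mathcal L\gtrsim\sqrt q\,\Delta$.*

*Proof.* We may assume $\mathcal L\le\sqrt q\,\Delta$. The attack-free run then satisfies the hypothesis of Theorem 1 with $\kappa=1$, and $\mathcal H\le257\sqrt q\,\Delta$. Apply (1). ∎

### B. Error Floor of Contractive Rules

Let $P=I-\frac1N\mathbf 1\mathbf 1^\top$. Following [1], [2], associate with a row-stochastic virtual mixing matrix $W$ the spectral gap and the skewness

$$
\lambda=1-\|PW\|^2,\qquad \chi^2=\tfrac1N\|W^\top\mathbf 1-\mathbf 1\|^2 .
$$

A rule has contraction constant $\rho$ if the distance of each output from its $W$-weighted average is at most $\rho$ times the largest distance of an honest input from that average. The consensus theorem of [1] assumes $\rho<\lambda/(8\sqrt{|\mathcal R|})$.

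In the attack-free run, each row of $X^{k+1}-W\tilde X^k$ then has norm at most $2\rho\|P\tilde X^k\|$. Hence

$$
\|X^{k+1}-W\tilde X^k\|\le\tfrac\lambda4\|P\tilde X^k\|. \tag{2}
$$

We need only this weaker property.

**Theorem 2** (Error floor). *Suppose that a distance-based rule satisfies (2) in the attack-free run, with $\lambda>0$. Put $\kappa_0=1+\chi^2/\lambda^2$. Let $k_0\ge64/\lambda$ and $D\ge c_1(N+\ln\kappa_0)$ for a sufficiently large absolute constant $c_1$. Then the attack-free learning error is $\lesssim\kappa_0\Delta$. However, some set of $q$ agents has an invisible attack for which*

$$
\mathbb E\|\bar x^K-x^*\|^2\gtrsim\frac{\lambda}{\kappa_0}\cdot\frac{qDC^2}{\mu^2N^2}. \tag{3}
$$

For fixed $C$, the attack-free error decays as $1/K$, even when $\rho$ and $\chi$ are positive. The right-hand side of (3) does not decay, even for $q=1$.

### C. Trimmed Mean

The third rule studied in [1] is the coordinate-wise trimmed mean [4]. Each agent removes the $q$ largest and $q$ smallest received values and averages the rest with its own. This rule is not distance-based, and we treat it directly.

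**Proposition 1** (Trimmed mean). *On the complete graph with $q\le N/4$, there is an attack on the trimmed mean for which the learning error at iteration $K$ is $\gtrsim q^2DC^2/(\mu^2N^2)$.*

## V. A Rule That Attains the Lower Bounds

Agent $n$ has $N_n$ inputs, including its own message. For a subset $\mathcal U$ of them, let $\tilde x_{\mathcal U}$ be their mean, and define the resilience [16]

$$
\phi(\mathcal U)=\max_{\mathcal T\subseteq\mathcal U,\ |\mathcal T|\le q}\Big\|\sum_{m\in\mathcal T}(\tilde x_m-\tilde x_{\mathcal U})\Big\| .
$$

The agent picks a minimizer $\mathcal U_n$ of $\phi$ among the subsets of size at least $N_n-q$, breaking ties by index. Given a mixing rate $\eta_k\le1/N$, it sets

$$
x_n^{k+1}=\tilde x_n^k+\eta_kN_n\big(\tilde x^k_{\mathcal U_n}-\tilde x_n^k\big). \tag{4}
$$

This rule is distance-based.

**Assumption 2** (Connectivity). For every admissible $\mathcal B$, the second smallest Laplacian eigenvalue of the subgraph on $\mathcal R$ is at least $\nu$, where $\nu\ge20\sqrt{qN}$.

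Deleting $q$ vertices lowers this eigenvalue by at most $q$ [19]. Thus Assumption 2 holds with $\nu$ proportional to $N$ on complete graphs, and with high probability on large Erdős–Rényi graphs of constant density, when $q/N$ is below a small constant.

**Theorem 3** (Disagreement and learning error). *Let Assumptions 1 and 2 hold, let $D\ge N$, and put $V=DC^2+N\varsigma^2$. Suppose that $\eta_k$ is nonincreasing, and that $k\eta_k$ is nondecreasing and at least $32\sqrt NL/(\mu\nu)$. Under every attack, rule (4) satisfies*

$$
\mathbb EH^k\lesssim y_k^2:=\frac1{\mu^2k^2}\Big(\frac V{\nu\eta_k}+\frac{N\zeta^2}{\nu^2\eta_k^2}\Big), \tag{5}
$$

$$
\mathbb E\|\bar x^k-x^*\|^2\lesssim\Big(\frac{k_0}k\Big)^8\|x^{k_0}-x^*\|^2+\frac V{\mu^2Nk}+\frac{q\eta_kV}{\mu^2\nu}+\frac{qN\zeta^2}{\mu^2\nu^2}+\frac{L^2}{\mu^2}y_k^2 . \tag{6}
$$

Here the attackers may send different messages to different neighbors. Balancing the third and last terms of (6) gives the following.

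**Corollary 2** (Optimal mixing rate). *In Theorem 3, take $\eta_k=2L/(\mu\sqrt q\,k)$ and $k_0\ge2LN/(\mu\sqrt q)$. Then the local error is*

$$
\lesssim\Big(\frac{k_0}k\Big)^8\|x^{k_0}-x^*\|^2+\frac L\mu\cdot\frac{\sqrt q\,V}{\mu^2\nu k}+\frac{qN\zeta^2}{\mu^2\nu^2}.
$$

**Remark 2.** Computing $\mathcal U_n$ by enumeration is exponential in $q$. The proof uses only inequality (16) below. Up to a constant, that inequality holds for any $(q,O(q/N_n))$-robust averaging rule in the sense of [7], such as the polynomial-time filter of [17]. One may use such a rule after enlarging the constant in Assumption 2.

## VI. Tradeoff among Privacy, Robustness and Consensus

**Tightness.** Consider the test instance on a graph with $\nu\asymp N$.

- Take $\eta_k=t/k$ with $2/\sqrt q\le t\le2$ and $k_0\ge2N$. Theorem 3 gives $\mathcal H\lesssim\Delta/t$ and a learning error $\lesssim qt\Delta$. Thus $\kappa=O(1)$, and Theorem 1 is tight along this whole curve.
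- The choice $t=2/\sqrt q$ gives a local error $\lesssim\sqrt q\,\Delta$, matching Corollary 1.
- With a constant $\eta$, rule (4) satisfies (2) with $\chi=0$ and $\lambda\asymp\eta N$, by (17) below. Its limiting error is $\lesssim\lambda qDC^2/(\mu^2N^2)$, matching Theorem 2. Even at $\eta=1/N$, this improves on the trimmed mean by a factor of order $q$.

**Privacy.** Use full batches and let $\epsilon\le\ln(1/\delta)$. Each iteration is Rényi private of order $a$ with parameter $2a\tau^2/(CS)^2$. By composition and conversion [18], the choice $C^2=18\tau^2K\ln(1/\delta)/(\epsilon S)^2$ gives $(\epsilon,\delta)$-differential privacy. Then $\Delta$ does not depend on $K$, and the optimal sustained local error on these graphs is

$$
\Theta\!\left(\sqrt q\cdot\frac{D\tau^2\ln(1/\delta)}{\mu^2N\epsilon^2S^2}\right).
$$

In contrast, the floor (3) equals $\lambda qK\Delta/(\kappa_0N)$. At a fixed privacy budget, it grows linearly with the number of iterations. The mixing rate should therefore decay with the step size, and should be smaller when more attackers are expected.

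**Remark 3** (Scope). The lower bounds concern Algorithm 1. They do not cover methods that store additional vectors or use local data inside the aggregation. They also measure disagreement over the second half of the run, so they allow a rule that tolerates large disagreement during training and averages only at the end.

## VII. Conclusions

For distance-based rules, the noise floor in private Byzantine-robust decentralized SGD is a price paid for consensus. The learning error and the disagreement obey a product bound, and balancing them costs a factor $\sqrt q$ over attack-free private learning. The lower bounds hold on every graph and are attained on well-connected dense graphs. Whether sparse graphs force a higher price remains open.

# Supplementary Material

Write $Y^k=PX^k$ and $\tilde Y^k=P\tilde X^k$. Let $E^k$ have rows $e_n^k$, and let $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$.

## I. Proof of Theorem 1

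We build the attacked run from an attack-free run by rotating the fresh noise. Conditionally on the attack-free run, the dynamics are linear. The attackers add a fixed push whenever a rotation can realize it, and the main task is to show that this is possible most of the time.

We may assume $\mathcal H<\infty$. Put $\mathcal I=\{K/2,\dots,K-1\}$ and

$$
\beta=\frac qN,\quad \omega=e^{-16},\quad \theta=\frac{\omega^2}{3200\kappa},\quad g=\frac{D\sigma_K^2}{60},\quad s^2=\frac{\theta g^2}{q\mathcal H}.
$$

Then $g\le\mathcal H$ and $gK/2=\frac8{15}N\Delta$. Choose $\mathcal B$ uniformly among the sets of size $q$, independently of the attack-free run. Its indicator vector satisfies

$$
\mathbb E\mathbf 1_{\mathcal B}=\beta\mathbf 1,\qquad \operatorname{Cov}(\mathbf 1_{\mathcal B})=\frac{q(N-q)}{N(N-1)}P\preceq\beta P. \tag{7}
$$

### A. A Linear Representation

Let $\mathcal F$ be the $\sigma$-field of the entire attack-free run, in which $\tilde X^k=(1-8/k)X^k+E^k$. With $\dagger$ denoting the pseudoinverse, define

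$$
\Pi_k=(Y^k)^\dagger Y^k,\quad F^k=E^k(I-\Pi_k),\quad \Gamma_k=F^k(F^k)^\top,\quad \Psi_k=\big(1-\tfrac8k\big)I+E^k(Y^k)^\dagger .
$$

Thus $\Pi_k$ projects onto the row space of $Y^k$. Since $(Y^k)^\dagger\mathbf 1=0$, we have $\tilde X^k=\Psi_kX^k+F^k$ and $\Psi_k\mathbf 1=(1-8/k)\mathbf 1$. Set

$$
\Phi_{kk}=I,\quad \Phi_{kj}=\Psi_kW^{k-1}\Phi_{k-1,j},\quad J_k=P\Psi_kW^{k-1},\quad G_k=\tilde Y^k(\tilde Y^k)^\top .
$$

Then $J_k\mathbf 1=0$ and $\tilde Y^k=J_k\tilde Y^{k-1}+PF^k$. The first summand equals $P\Psi_kY^k$, so its rows are orthogonal to those of $F^k$. Therefore

$$
G_k=J_kG_{k-1}J_k^\top+P\Gamma_kP=\sum_{j\le k}P\Phi_{kj}\Gamma_j\Phi_{kj}^\top P. \tag{8}
$$

We use the following bound from [20, Proposition 10.4]. A standard Gaussian $N\times m$ matrix $Z$ with $m\ge N+4$ satisfies, for $t\ge1$,

$$
\mathbb P\Big(\|Z^\dagger\|\ge\frac{te\sqrt m}{m-N+1}\Big)\le t^{-(m-N+1)} .
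$$

Given the past, $F^k/\sigma_k$ is such a matrix in a subspace of dimension $m>D-N$. As $D\ge4N$,

$$
\mathbb P\big(\lambda_{\min}(\Gamma_k)<tD\sigma_k^2/30\big)\le t^{D/4},\qquad 0<t\le1. \tag{9}
$$

Call $k$ *good* if $\Gamma_k\succeq gI$. Each $k\le K$ is good with probability at least $1-2^{-D/4}$. Almost surely $\Gamma_k$ is invertible, so $G_k$ is invertible on $\mathbf 1^\perp$. All inverses of $G_k$ are taken on that space.

### B. The Attack

Fix a unit vector $u$. We construct orthogonal matrices $O_k$, starting from $O_{k_0-1}=I$, and write $u_k=O_k^\top u$.

First draw $Q_k$ from the Haar measure on the orthogonal matrices that fix the range of $\Pi_k$ pointwise. Then

$$
u_k':=Q_k^\top u_{k-1}=\Pi_ku_{k-1}+r_k .
$$

Given $\mathcal F$, $\mathcal B$ and the earlier draws, $r_k$ is uniform on a centered sphere of radius at most one in $\ker\Pi_k$.

Let $\Pi_k'$ project onto the row space of $F^k$. Put

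$$
v_k=s(F^k)^\top\Gamma_k^{-1}\mathbf 1_{\mathcal B},\qquad p_k=\Pi_ku_{k-1}+\Pi_k'r_k+v_k .
$$

Set $\iota_k=1$ if $k\in\mathcal I$, $k$ is good and $\|p_k\|\le1$. Otherwise set $\iota_k=0$.

- If $\iota_k=0$, let $u_k=u_k'$.
- If $\iota_k=1$, complete $p_k$ to a unit vector $u_k$ by adding a measurably chosen vector orthogonal to the ranges of $\Pi_k$ and $\Pi_k'$. This is possible because $D\ge2N$.

Let $Q_k'$ be the reflection exchanging $u_k$ and $u_k'$, or the identity if they coincide. Set $O_k=O_{k-1}Q_kQ_k'$. In the attacked run $(X_{\rm a}^k,\tilde X_{\rm a}^k)$, every agent executes Algorithm 1 with the noise $O_ke_n^k$.

*This is a valid attack.* We have $\Pi_kv_k=0$ and $E^kv_k=s\mathbf 1_{\mathcal B}$. Hence $u_k-u_k'$ is orthogonal to the range of $\Pi_k$ and to every $e_n^k$ with $n\in\mathcal R$, and $Q_k'$ fixes all these vectors. The honest noise vectors are therefore $O_{k-1}Q_ke_n^k$. Given the past and $Q_k$, they are independent $N(0,\sigma_k^2I)$ vectors, as required.

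The attackers can also run the construction online. They draw $Q_k$, read the honest noise from the current messages, and undo $O_{k-1}Q_k$ to recover $e_n^k$ for $n\in\mathcal R$. They then draw their own rows of $E^k$ and compute $O_k$.

*The attack is invisible.* Suppose $PX_{\rm a}^k=Y^kO_{k-1}^\top$, which holds initially. Since $O_k$ and $O_{k-1}$ agree on the range of $\Pi_k$, this equals $Y^kO_k^\top$. Thus $P\tilde X_{\rm a}^k=\tilde Y^kO_k^\top$. The two runs have the same distances and use the same $W^k$, so $PX_{\rm a}^{k+1}=Y^{k+1}O_k^\top$. Induction proves the claim for each fixed $\mathcal B$.

These identities also give $\tilde X_{\rm a}^k=\Psi_kX_{\rm a}^k+F^kO_k^\top$. Consequently

$$
\tilde X_{\rm a}^k=\sum_{j\le k}\Phi_{kj}F^jO_j^\top,\qquad F^ju_j=a_j+F^jr_j,\qquad a_j:=s\iota_j\mathbf 1_{\mathcal B}. \tag{10}
$$

### C. Influence Vectors

For a fixed $w$ with $w^\top\mathbf 1=1$, let $\pi_j=(W^{K-1}\Phi_{K-1,j})^\top w$. These vectors are $\mathcal F$-measurable, and

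$$
(X_{\rm a}^K)^\top w=\sum_{j<K}O_j(F^j)^\top\pi_j,\qquad \pi_j^\top\mathbf 1=\omega_j:=\prod_{j<i<K}\Big(1-\frac8i\Big). \tag{11}
$$

For $j\in\mathcal I$ we have $\omega\le\omega_j\le1$.

Consider temporarily the construction with every $\iota_j$ set to zero. It produces a run with the attack-free law. Given $\mathcal F$, the summands in (11) are then martingale differences, because $Q_j(F^j)^\top$ has conditional mean zero. Hence

$$
\mathbb E\|(X^K)^\top w\|^2=\sum_{j<K}\mathbb E[\pi_j^\top\Gamma_j\pi_j]\ge g\sum_{j\in\mathcal I}\mathbb E\big[1_{j\text{ good}}\|\pi_j\|^2\big]\gtrsim\Delta. \tag{12}
$$

The last step uses $\|\pi_j\|^2\ge\omega^2/N$. We now return to the actual attack.

### D. The Accumulated Push Is Small

By (10), $\tilde Y^ku_k=b_k+z_k$, where

$$
b_k=\sum_{j\le k}P\Phi_{kj}a_j,\qquad z_k=\sum_{j\le k}P\Phi_{kj}F^jr_j .
$$

**Lemma 1.** *Let $m_k=\mathbb E[b_k^\top G_k^{-1}b_k\mid\mathcal F]$, and let $\sum'$ denote summation over the good $k\in\mathcal I$. Then*

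$$
\sum\nolimits' m_k\le\frac{4s^2\beta}{g^2}\sum\nolimits'\operatorname{tr}G_k .
$$

*Proof.* Condition on $\mathcal F$. Regard $b_k$ and $Pa_k$ as operators from the $L^2$ space of the remaining randomness to $\mathbf 1^\perp$:

$$
\mathsf B_k\psi=\mathbb E[\psi b_k\mid\mathcal F],\qquad \mathsf A_k\psi=\mathbb E[\psi Pa_k\mid\mathcal F].
$$

Then $\mathsf B_k=J_k\mathsf B_{k-1}+\mathsf A_k$. Since $\iota_k\le1$, (7) gives

$$
\mathsf A_k\mathsf A_k^*=\mathbb E[Pa_ka_k^\top P\mid\mathcal F]\preceq s^2\beta P .
$$

Define $\mathsf T_k=G_k^{-1}\mathsf B_k$ and $\mathsf M_k=\mathsf B_k^*G_k^{-1}\mathsf B_k$. The operator $\mathsf M_k$ is positive semidefinite, has finite rank, and has trace $m_k$.

Completing the square shows that $\mathsf T^*\mathsf B+\mathsf B^*\mathsf T-\mathsf T^*G\mathsf T\preceq\mathsf B^*G^{-1}\mathsf B$, with equality at $\mathsf T=G^{-1}\mathsf B$. Use the equality at time $k$ and substitute (8). Then use the inequality at time $k-1$ with $\mathsf T=J_k^\top\mathsf T_k$. This gives

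$$
\mathsf M_k-\mathsf M_{k-1}\preceq\mathsf T_k^*\mathsf A_k+\mathsf A_k^*\mathsf T_k-\mathsf T_k^*P\Gamma_kP\,\mathsf T_k .
$$

If $k$ is not good, then $\mathsf A_k=0$ and the right-hand side is nonpositive. If $k$ is good, it is at most $\frac2g\mathsf A_k^*\mathsf A_k-\frac g2\mathsf T_k^*\mathsf T_k$.

We use $\operatorname{tr}\mathsf M_k^2$ as a potential. It satisfies

$$
\operatorname{tr}\mathsf M_k^2-\operatorname{tr}\mathsf M_{k-1}^2\le2\operatorname{tr}\big[\mathsf M_k(\mathsf M_k-\mathsf M_{k-1})\big].
$$

With $\Sigma=\mathsf T_k\mathsf T_k^*$, the Cauchy–Schwarz inequality gives

$$
m_k^2=(\operatorname{tr}G_k\Sigma)^2\le\operatorname{tr}G_k\cdot\operatorname{tr}(G_k\Sigma^2)=\operatorname{tr}G_k\cdot\operatorname{tr}(\mathsf M_k\mathsf T_k^*\mathsf T_k).
$$

So at a good step the potential increases by at most

$$
\frac{4s^2\beta}g\,m_k-\frac{g\,m_k^2}{\operatorname{tr}G_k},
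$$

and at other steps it does not increase. It is zero before $\mathcal I$ and is always nonnegative. Therefore

$$
\sum\nolimits'\frac{m_k^2}{\operatorname{tr}G_k}\le\frac{4s^2\beta}{g^2}\sum\nolimits' m_k .
$$

Combine this with $(\sum' m_k)^2\le\sum'\operatorname{tr}G_k\cdot\sum' m_k^2/\operatorname{tr}G_k$. ∎

For $k\in\mathcal I$ we have $\mathbb E\operatorname{tr}G_k\le N\mathcal H$. The choice of $s$ now yields

$$
\mathbb E\sum\nolimits' m_k\le4\theta\cdot\frac K2. \tag{13}
$$

### E. The Attack Rarely Pauses

A uniform vector $r$ on a centered sphere of radius at most one, in a space of dimension at least $D/2$, satisfies $\mathbb Ee^{\langle t,r\rangle}\le e^{\|t\|^2/D}$. Apply this successively to the $r_j$, conditionally on $\mathcal F$, and use (8). The same bound follows for $G_k^{-1/2}z_k$. It also holds for $\Pi_k'r_k$.

Given $\mathcal F$, each of these two vectors lies in a fixed space of dimension at most $N$. For either vector $\psi$, integrating the bound over a Gaussian $t$ of covariance $(D/4)I$ gives $\mathbb Ee^{D\|\psi\|^2/8}\le2^{N/2}$. Hence

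$$
\mathbb P(\|\psi\|>1/4)\le2^{N/2}e^{-D/128}.
$$

The row space of $Y^k$ is contained in that of $\tilde Y^{k-1}$. Thus

$$
\|\Pi_ku_{k-1}\|\le\|G_{k-1}^{-1/2}\tilde Y^{k-1}u_{k-1}\|\le\|G_{k-1}^{-1/2}b_{k-1}\|+\|G_{k-1}^{-1/2}z_{k-1}\| .
$$

At a good step, $\|v_k\|^2\le s^2q/g\le\theta\le1/16$. Hence $\iota_k=1$ for $k\in\mathcal I$ whenever $k-1$ and $k$ are good and the three vectors $G_{k-1}^{-1/2}b_{k-1}$, $G_{k-1}^{-1/2}z_{k-1}$ and $\Pi_k'r_k$ have norm at most $1/4$.

Since $b_{K/2-1}=0$, Markov's inequality and (13) give

$$
\frac2K\sum_{k\in\mathcal I}\mathbb P(\iota_k=0)\le64\theta+2^{1-D/4}+2^{1+N/2}e^{-D/128}\le65\theta, \tag{14}
$$

provided $c_0$ is large enough.

### F. The Drift

Take $w=\mathbf 1/N$. By hypothesis, the left-hand side of (12) is at most $\kappa q\Delta$. Together with (7), this gives

$$
\sum_{j\in\mathcal I}\mathbb E\big[1_{j\text{ good}}(\pi_j^\top\mathbf 1_{\mathcal B})^2\big]\le\beta^2\frac K2+\frac{\beta\kappa q\Delta}g\le3\kappa\beta^2\frac K2 .
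$$

The terms $\pi_j^\top F^jr_j$ are integrable by (12) and have mean zero. Write $\iota_j=1_{j\text{ good}}-1_{j\text{ good}}(1-\iota_j)$. Then (10), (11), (14) and the Cauchy–Schwarz inequality give

$$
\mathbb E\langle u,(X_{\rm a}^K)^\top w\rangle=s\sum_{j\in\mathcal I}\mathbb E[\iota_j\pi_j^\top\mathbf 1_{\mathcal B}]\ge\frac{s\beta K}2\Big(\frac\omega2-\sqrt{195\theta\kappa}\Big)\ge A:=\frac{s\beta\omega K}8 .
$$

Substituting the parameters shows that $A^2\asymp q\Delta^2/(\kappa\mathcal H)$.

It remains to pass from the average over all agents to the average over $\mathcal R$. Their difference has norm $\|(Y^K)^\top\mathbf 1_{\mathcal B}\|/(N-q)$. By (7), its second moment is at most $4q\mathcal H/N^2$. There are two cases.

- If $4q\mathcal H/N^2\le A^2/4$, then $\mathbb E\langle u,\bar x^K\rangle\ge A/2$ under the attack. Some fixed $\mathcal B$ therefore has learning error at least $A^2/4$.
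- Otherwise $A^4\le16qA^2\mathcal H/N^2\lesssim\Delta^2$. Let any $q$ agents behave honestly, which is an invisible attack. Applying (12) with $w=\mathbf 1_{\mathcal R}/|\mathcal R|$ gives a learning error $\gtrsim\Delta\gtrsim A^2$.

Both cases prove (1). ∎

## II. A Spectral Bound on the Disagreement

We use the following scalar fact, which follows by induction. Suppose that $t_k\in[0,1]$ and that nonnegative sequences satisfy $a_{k+1}\le(1-t_k)a_k+t_kp_k$ and $p_{k+1}\ge(1-t_k/2)p_k$. Then

$$
a_k\le2p_k+(a_{k_0}-2p_{k_0})_+\prod_{k_0\le j<k}(1-t_j). \tag{15}
$$

From here on, matrix rows are indexed by $\mathcal R$, and $P$ centers over $\mathcal R$. Let $\nabla^k$ have rows $\nabla f_n(x_n^k)$.

**Lemma 2.** *Let Assumption 1 hold and $D\ge N$. Suppose that*

$$
\|Y^{k+1}-A_k\tilde Y^k\|\le\tfrac{\gamma_k}2\|\tilde Y^k\|,\qquad \|P\nabla^k\|\le L'\|Y^k\|+\sqrt N\zeta .
$$

*Here $A_k$ is deterministic with $\|A_k\|\le1-\gamma_k$, the sequence $\gamma_k\in(0,1]$ is nonincreasing, $L'\ge\mu$, and $k\gamma_k\ge32L'/\mu$. Then*

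$$
\|\tilde Y^k\|_2\lesssim\frac1{\mu k}\Big(\sqrt{\frac V{\gamma_k}}+\frac{\sqrt N\zeta}{\gamma_k}\Big).
$$

*If $\varsigma=0$, the same bound holds for $\|\tilde Y^k\|_{16}$.*

*Proof.* Let $\Xi^k$ be the sampling error of the gradients and $Z^k=P(E^k-\alpha_k\Xi^k)$. Define $U^{k_0}=Z^{k_0}$ and $U^{k+1}=A_kU^k+Z^{k+1}$. By (15) with $t_k=\gamma_k$,

$$
s_k:=\sum_{k_0\le j\le k}j^{-2}\prod_{j\le i<k}(1-\gamma_i)^2\le\frac2{\gamma_kk^2}.
$$

The Gaussian part of $U^k$ has independent, identically distributed columns with covariance at most $(8C/\mu)^2s_kI$. Since $D\ge N$, its spectral norm is $\lesssim C\sqrt{Ds_k}/\mu$ in $L^{16}$. The sampling part is a sum of martingale differences, so its squared Frobenius norm has mean at most $64N\varsigma^2s_k/\mu^2$. Hence $\|U^k\|_p\lesssim\sqrt{V/\gamma_k}/(\mu k)$ for $p=2$, and also for $p=16$ if $\varsigma=0$.

The hypotheses give $\|Y^{k+1}\|\le\|\tilde Y^k\|$ and $\alpha_{k+1}L'\le\gamma_k/4$. Therefore

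$$
\|\tilde Y^{k+1}-U^{k+1}\|\le\big(1-\tfrac{\gamma_k}4\big)\|\tilde Y^k-U^k\|+\gamma_k\|U^k\|+\alpha_k\sqrt N\zeta .
$$

Initially, $\|\tilde Y^{k_0}-U^{k_0}\|\le\alpha_{k_0}\sqrt N\zeta$. Take $L^p$ norms and apply (15) with $t_k=\gamma_k/4$ and $p_k$ a constant multiple of the claimed bound. This is allowed because $p_{k+1}/p_k\ge1-1/k\ge1-\gamma_k/8$. ∎

## III. Proof of Theorem 2

Apply Lemma 2 to the attack-free run with $A_k=PW$, $\gamma_k=\lambda/2$ and $L'=\mu$. It gives

$$
\|\tilde Y^k\|_{16}\lesssim\sigma_k\sqrt{D/\lambda}.
$$

Since $H^k\le\|Y^k\|^2\le\|\tilde Y^{k-1}\|^2$, we obtain $\mathcal H\lesssim N\Delta/(\lambda K)$.

Next we bound the attack-free error. Put $w_k=(W^k)^\top\mathbf 1/N$ and $d_k=(\tilde Y^k)^\top w_k$. With $\bar e^j$ the average noise and $\omega_j$ as in (11),

$$
\bar x^K=\sum_{j<K}\omega_j(\bar e^j+d_j).
$$

We have $\omega_j\le((j+1)/K)^8$, so $\omega_j\sigma_j\le2\sigma_K$. The noise sum therefore has second moment $\lesssim\Delta$. By (2),

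$$
\|d_k\|=\frac1N\big\|(X^{k+1}-W\tilde X^k)^\top\mathbf 1+(\tilde Y^k)^\top(W^\top\mathbf 1-\mathbf 1)\big\|\le\frac{\lambda/4+\chi}{\sqrt N}\|\tilde Y^k\| .
$$

We show that the $d_k$ decorrelate. Use the construction from the proof of Theorem 1 with every $\iota_i=0$, which has the attack-free law. Given $\mathcal F$ and the draws up to time $j$, the later summands in (10) have mean zero. Thus, for $j<k$,

$$
\mathbb E\langle d_k,d_j\rangle=\mathbb E\big[w_k^\top P\Phi_{kj}\tilde Y^jd_j\big].
$$

Put $h_i=\|G_i\|/\lambda_{\min}(\Gamma_i)$. By (8), $J_iG_{i-1}J_i^\top\preceq(1-1/h_i)G_i$. Iterating this inequality gives

$$
\big|w_k^\top P\Phi_{kj}\tilde Y^jd_j\big|\le\|d_k\|\,\|d_j\|\prod_{j<i\le k}(1-1/h_i)^{1/2}.
$$

Let $\bar h$ be the mean of $h_{j+1},\dots,h_k$. By the inequality of arithmetic and harmonic means, the product is at most

$$
e^{-(k-j)/(2\bar h)}\le\min\{1,\,4\bar h^2/(k-j)^2\}.
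$$

By (9), $\|1/\lambda_{\min}(\Gamma_i)\|_8\lesssim1/(D\sigma_i^2)$. Together with the bound on $\|\tilde Y^i\|_{16}$, this yields $\|\bar h\|_4\lesssim1/\lambda$. Hölder's inequality with exponents $4,4,2$ now gives

$$
|\mathbb E\langle d_k,d_j\rangle|\lesssim\frac{(\lambda+\chi)^2D\sigma_j\sigma_k}{N\lambda}\min\Big\{1,\frac1{\lambda^2(k-j)^2}\Big\}.
$$

The last factor sums to $O(1/\lambda)$ over $k$. Including the diagonal terms,

$$
\mathbb E\Big\|\sum_{j<K}\omega_jd_j\Big\|^2\lesssim\frac{(\lambda+\chi)^2KD\sigma_K^2}{N\lambda^2}\lesssim\kappa_0\Delta .
$$

This proves the attack-free bound. Theorem 1 with $\kappa\asymp\kappa_0$ and $\mathcal H\lesssim N\Delta/(\lambda K)$ gives (3). ∎

## IV. Proof of Proposition 1

In each coordinate, let the $q$ attackers send values above all honest ones. Put $r=N-q$. Let $v_1\le\dots\le v_r$ be the honest values in that coordinate, with mean $\bar v$, and let $v_+$ be the mean of $v_{q+1},\dots,v_r$.

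An agent of rank $i>q$ outputs $v_+$. An agent of rank $i\le q$ outputs $v_+-(v_{q+1}-v_i)/(r-q)$. We have $\sum_{i\le q}(v_{q+1}-v_i)\le r(v_+-\bar v)$ and $r-q\ge2$. Hence the mean output is at least $\bar v+\frac12(v_+-\bar v)$.

The function $j\mapsto\sum_{i\le j}(\bar v-v_i)$ is concave, vanishes at $0$ and $r$, and has maximum $\frac12\sum_i|v_i-\bar v|$. Since $q\le r/2$,

$$
v_+-\bar v=\frac1{r-q}\sum_{i\le q}(\bar v-v_i)\ge\frac q{2r^2}\sum_i|v_i-\bar v| .
$$

Given the past, each agent's deviation from $\bar v$ is Gaussian with variance $(1-1/r)\sigma_k^2$. So aggregation raises each coordinate of the average by $\gtrsim q\sigma_k/N$ in expectation. Each coordinate of $\mathbb E\bar x^K$ is therefore

$$
\gtrsim\frac qN\sum_{j\in\mathcal I}\omega_j\sigma_j\gtrsim\frac{qC}{\mu N}.
$$

Squaring and summing over the coordinates proves the claim. ∎

## V. Proof of Theorem 3

**One aggregation step.** Let $\bar{\mathcal R}_n$ consist of $n$ and its honest neighbors. Algebraic connectivity is at most the minimum degree plus one [19], so $N_n\ge|\bar{\mathcal R}_n|\ge\nu\ge4q$.

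The set $\mathcal U_n\cap\bar{\mathcal R}_n$ has at least $N_n/2$ elements, and it arises from either set by removing at most $q$ elements. Its mean is therefore within $2\phi(\mathcal U_n)/N_n$ of $\tilde x_{\mathcal U_n}$ and within $2\phi(\bar{\mathcal R}_n)/N_n$ of $\tilde x_{\bar{\mathcal R}_n}$. By minimality of $\mathcal U_n$,

$$
N_n\|\tilde x_{\mathcal U_n}-\tilde x_{\bar{\mathcal R}_n}\|\le4\phi(\bar{\mathcal R}_n)\le4\sqrt q\,\|\tilde Y^k\|. \tag{16}
$$

The last step holds because each sum defining $\phi(\bar{\mathcal R}_n)$ has the form $(\tilde Y^k)^\top a$ with $\|a\|^2\le q$.

Let $\Lambda$ be the Laplacian of the subgraph on $\mathcal R$. Rule (4) reads $X^{k+1}=(I-\eta_k\Lambda)\tilde X^k+\eta_kR^k$, where row $n$ of $R^k$ is

$$
N_n(\tilde x_{\mathcal U_n}-\tilde x_{\bar{\mathcal R}_n})-\frac{N_n-|\bar{\mathcal R}_n|}{|\bar{\mathcal R}_n|}(\Lambda\tilde Y^k)_n .
$$

Since $\|\Lambda\|\le N$, (16) gives

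$$
\|R^k\|\le\Big(4\sqrt{qN}+\frac{qN}\nu\Big)\|\tilde Y^k\|\le5\sqrt{qN}\,\|\tilde Y^k\|\le\frac\nu4\|\tilde Y^k\|. \tag{17}
$$

**Disagreement.** Assumption 1 implies

$$
\|P\nabla^k\|\le L\|Y^k\|_F+\sqrt N\zeta\le\sqrt NL\|Y^k\|+\sqrt N\zeta .
$$

Thus Lemma 2 applies with $A_k=P(I-\eta_k\Lambda)$, $\gamma_k=\nu\eta_k$ and $L'=\sqrt NL$. It gives $\mathbb E\|\tilde Y^k\|^2\lesssim y_k^2$. Now $H^{k_0}=0$, while $H^k\le\|\tilde Y^{k-1}\|^2$ and $y_{k-1}\le2y_k$ for $k>k_0$. This proves (5).

**Learning error.** Averaging the update over $\mathcal R$ gives

$$
\bar x^{k+1}=\bar x^k-\alpha_k\nabla f(\bar x^k)+z^k+d^k .
$$

The averaged privacy and sampling noise $z^k$ has conditional mean zero and second moment at most $2\alpha_k^2V/N$. By smoothness and (17), the remainder satisfies

$$
\|d^k\|\le\alpha_kL\sqrt{H^k}+8\eta_k\sqrt q\,\|\tilde Y^k\| .
$$

The conditions on $\eta_k$ imply $\alpha_k\le1/L$, so the gradient step contracts the distance to $x^*$ by the factor $1-8/k$. Put $a_k=\mathbb E\|\bar x^k-x^*\|^2$. Young's inequality gives

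$$
a_{k+1}\le\Big(1-\frac8k\Big)a_k+\frac{4\alpha_k^2V}N+\frac k8\,\mathbb E\|d^k\|^2\le\Big(1-\frac8k\Big)a_k+\frac8k\,p_k,
$$

where $p_k$ is an absolute constant times

$$
\frac V{\mu^2Nk}+\Big(\frac{L^2}{\mu^2}+qk^2\eta_k^2\Big)y_k^2 .
$$

The monotonicity assumptions on $\eta_k$ make $k^2p_k$ nondecreasing, so $p_{k+1}\ge(1-2/k)p_k$. Apply (15) with $t_k=8/k$, and use $\prod_{k_0\le j<k}(1-8/j)\le(k_0/k)^8$. Expanding $qk^2\eta_k^2y_k^2$ gives (6). ∎
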